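# On the Dependence of Ergodicity on the Number of Imputations in Stochastic EM Algorithms for Normal Data

Claude

*Autonomous unpublished manuscript*

## Summary

We study the exact Markov chain generated by the stochastic EM algorithm with $m$ imputations, for multivariate normal data whose complete cases do not lie in a hyperplane. Under monotone missingness the chain is ergodic for every $m$. With two incomplete variables, the set of $m$ for which ergodicity fails is finite, and we prove that every finite set occurs. In our examples the likelihood has one stationary point and EM converges to it from every starting value. Yet the stochastic algorithm diverges exponentially, with probability one, for the prescribed values of $m$, and is geometrically ergodic for all others.

**Keywords:** EM algorithm, multiple imputation, multivariate normal, Markov chain, Lyapunov exponent

## 1 Introduction

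Dempster, Laird and Rubin (1977) maximize an incomplete-data likelihood by alternating a conditional expectation with a complete-data fit. Celeux and Diebolt (1985) replace the expectation by one random imputation, and Wei and Tanner (1990) by an average over $m$ imputations. For fixed $m$ the estimates form a Markov chain. Inference from this chain rests on its stationary distribution (Diebolt and Ip 1996; Wang and Robins 1998; Nielsen 2000), so one needs to know when that distribution exists.

Ip (2002) asks how the answer depends on $m$. He approximates the chain by the EM map plus noise of order $(nm)^{-1/2}$, where $n$ is the sample size. For large $n$ he proves that the approximating chain is geometrically ergodic if the EM map contracts at infinity and the noise grows at most linearly. He concludes that ergodicity is governed by the stability of EM and not by $m$. For the exact algorithm, Chan and Ledolter (1995) give a local result for large $m$, and Fort and Moulines (2003) prove convergence of a stabilized version in which $m$ increases. Neath (2012) reviews these results. They do not compare the exact chains at different fixed values of $m$.

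This paper makes that comparison for the multivariate normal model. Independence of $m$ holds for monotone patterns. It fails as soon as two variables are incomplete, and there we determine all the possibilities: **the sets of non-ergodic values of $m$ are exactly the finite sets.** For example, one data set makes only single imputation diverge, and another makes only $m=5$ diverge. Each behavior occurs on an open set of data. We know of no earlier example of either kind.

The mechanism is a noise-induced drift along a nearly flat direction of the likelihood, akin to the ratchet effect in physics (Reimann 2002). Nielsen (2000) discusses running the algorithm with unidentified parameters; in our examples every parameter is identified. We study the chain at infinity by the projective method of Furstenberg (1963) and the average Lyapunov functions used in population dynamics (Benaïm and Schreiber 2019).

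## 2 Stochastic EM Algorithms for Incomplete Normal Data

A *table* consists of $n$ rows $X_i$, modeled as independent $N_d(\mu,\Sigma)$ vectors, with some entries ignorably missing. Given $\theta_t=(\mu_t,\Sigma_t)$, the algorithm draws $m$ independent completions of every row from its conditional distribution. Then $\theta_{t+1}$ is the mean and covariance matrix, with divisor $nm$, of the pooled rows. We write $M$ for the EM map and use a prime for the next iterate. Throughout we assume:

**(C)** The complete rows do not lie in an affine hyperplane.

Let $A$ be the second moment matrix of $(1,X)$ under $\theta$. Let $y_i$ be the observed part of $(1,X_i)$ and $A_i$ the corresponding submatrix of $A$. Up to a constant, minus twice the loglikelihood is

$$U(\theta)=\sum_i\{\log\det A_i+y_i^TA_i^{-1}y_i\}.$$

Call $\theta$ *fitted* if it is the output of an iteration of either algorithm. Fitted values satisfy

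$$A\ge cI,\qquad y_i^TA_i^{-1}y_i\le n. \tag{1}$$

Here and below $c$ and $C$ denote positive constants. Hence $U\to\infty$ along fitted values tending to infinity, and a maximum likelihood estimate exists.

The imputed values have a positive density that is continuous in $\theta$. So the chain is Feller, its transition laws are mutually equivalent, and bounded sets of fitted values are small. We call it *ergodic* if its law converges in total variation to one limit from every starting value. Two standard criteria apply.

**(E1)** If the laws of $\theta_t$ are tight for some starting value, the chain is ergodic. This follows from the Krylov–Bogolyubov argument and Doob's theorem (Kulik and Scheutzow 2015).

**(E2)** Let $V\ge c$. Suppose that, for some $T$ and $\varrho<1$, we have $E_\theta V(\theta_T)\le\varrho V(\theta)$ at fitted values outside a bounded set, while $E_\theta V(\theta_T)$ is bounded on that set. Then the chain is geometrically ergodic (Meyn and Tweedie 1993, Theorem 15.0.1).

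Suppose that only two variables, $x$ and $w$, are incomplete. The parameters of the other variables are then constant from the first iteration on. What remains is the regression of $(x,w)$ on those variables and a constant. It has a coefficient matrix $\Gamma$, with rows $\Gamma_x,\Gamma_w$, and a residual covariance $\Omega$, with standard deviations $\sigma_x,\sigma_w$ and correlation $\rho$. The M-step is least squares.

A row has type C, X, W or O according as both, only $x$, only $w$, or neither is observed. In a row of type X with $x$-residual $r_x$, the imputed $w$-residual is

$$\beta r_x+\sigma_w(1-\rho^2)^{1/2}G,\qquad \beta=\rho\sigma_w/\sigma_x,\quad G\sim N(0,1). \tag{2}$$

Type W is symmetric. In a row of type O the imputed residual is $BG$, where $B$ is the lower Cholesky factor of $\Omega$ and $G\sim N_2(0,I)$.

## 3 Ergodic results

A pattern is monotone if, for some ordering of the variables, the observed entries of every row form an initial segment.

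**Theorem 1.** *If the pattern is monotone, the chain is ergodic for every $m$.*

**Proof.** Following Anderson (1957), parametrize by the regression of each variable on a constant and its predecessors. The imputations of the predecessors evolve autonomously, so we may condition on their entire history.

Suppose the variable is observed in $k$ rows. By (C), these rows have a residual sum of squares $R>0$ and a nonsingular Gram matrix, which we normalize to $I$. Let $b$ be the current coefficient minus the least squares coefficient from these rows, and let $\sigma^2$ be the current residual variance. Let $S$ be the Gram matrix of the other rows, averaged over the new completions, and put $P=S(I+S)^{-1}$. The least squares formulas give

$$E(b'b'^T\mid b,\sigma)=Pbb^TP+\frac{\sigma^2}{m}P(I-P),$$

$$nE(\sigma'^2\mid b,\sigma)=R+b^TPb+\sigma^2\Big(n-k-\frac{\operatorname{tr}P}{m}\Big).$$

The last bracket is nonnegative, since $0\le P\le I$ and $\operatorname{rank}P\le m(n-k)$. For any $K\ge R/k$, the bounds $Ebb^T\le KI/m$ and $E\sigma^2\le K$ therefore pass from one iteration to the next. With (1) this gives tightness, and (E1) applies. $\Box$

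**Theorem 2.** *If only two variables are incomplete, there is an $m_0$ such that the chain is geometrically ergodic for all $m\ge m_0$. One $m_0$ serves for all nearby tables with the same pattern.*

**Proof.** We first show that

$$U(\theta)-U(M(\theta))\ge c \tag{3}$$

at fitted values outside a bounded set. Let $\bar A$ be the EM update of $A$, and put $W=A^{-1/2}\bar AA^{-1/2}$. The EM inequality bounds the left side of (3) below by $n(\operatorname{tr}W-\log\det W-d-1)$. The derivative of $U$ in a direction $\dot A$ is $n\operatorname{tr}\{(I-W)A^{-1/2}\dot AA^{-1/2}\}$.

If (3) fails, there is a sequence tending to infinity along which $W\to I$. By (1), $\Omega^{-1}$ and $\Omega^{-1/2}\Gamma$ are bounded, so $\|\Omega\|\to\infty$. After passing to a subsequence, define a $2\times2$ projection $D$ as follows.

- If both eigenvalues of $\Omega$ diverge, let $D=I$.
- If one is bounded but $\sigma_x,\sigma_w\to\infty$, project on the leading eigenvector.
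- If only one of $\sigma_x,\sigma_w$ diverges, project on that coordinate.

In each case $\Omega^{-1/2}D\to0$, while $(I-D)\Omega^{1/2}$ and hence $(I-D)\Gamma$ are bounded.

Differentiate along $\dot\Gamma=D\Gamma$, $\dot\Omega=D\Omega+\Omega D$. The matrix $\Omega^{-1/2}D\Omega^{1/2}$ is bounded, and the $(x,w)$ block of $A$ is at most $C\Omega$. Thus $A^{-1/2}\dot AA^{-1/2}$ is bounded, and $\dot U\to0$.

Now compute $\dot U$ row by row. A complete row with response $y$ and residual $r$ contributes $2\operatorname{tr}D-2r^T\Omega^{-1}Dy=2\operatorname{tr}D+o(1)$. A row of type X contributes $0$ if $\sigma_x$ is bounded. Otherwise $\dot\sigma_x=\sigma_x+O(1)$ and $\dot r_x=r_x+O(1)$, and it contributes $2+o(1)$. Type W is symmetric, and type O contributes nothing. So $\liminf\dot U>0$, a contradiction. The argument allows the table to vary along a convergent sequence, so (3) is locally uniform in the data.

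Next put $Z=\|\bar A^{-1/2}A'\bar A^{-1/2}-I\|$. The completed rows, multiplied by $\bar A^{-1/2}$, are Gaussian with second moment matrix at most $nI$. Hence $EZ^2\le C/m$ uniformly in $\theta$. By (1),

$$U(\theta')\le U(M(\theta))+C_0\log(1+Z).$$

Thus $V=\exp(U/C_0)$ satisfies $EV(\theta')\le(1+Cm^{-1/2})V(M(\theta))$. Now (3) and (E2) complete the proof. $\Box$

The main result is the converse of Theorem 2.

**Theorem 3.** *Let $J$ be any finite set of positive integers. There is a table satisfying (C), with $4|J|+4$ variables of which two are incomplete, such that:*

*(i) the likelihood has exactly one stationary point, and EM converges to it from every starting value;*

*(ii) for every $m\notin J$, the chain is geometrically ergodic;*

*(iii) for every $m\in J$ and every starting value, $\liminf_t t^{-1}\log\|\Sigma_t\|>0$ almost surely.*

*Statements (ii) and (iii) also hold for all nearby tables with the same pattern.*

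By the last statement, each $J$ occurs with positive probability, for suitable $n$ and $d$, when the normal model is correct and entries are missing completely at random. The theorem does not contradict Ip's result for the approximating equation. It shows that the conclusion drawn from that result fails for the algorithm itself. The tables are specially built and their rates of divergence are very small, so we make no claim about typical data. We also do not know whether Theorem 2 extends to three or more incomplete variables.

The idea is to let one regression coefficient be determined only through covariate values of size $\zeta$. EM pulls that coefficient back at a rate of order $\zeta^2$, while the imputation noise moves it at a rate of order $\zeta$. We design the table so that the sign of the second rate is that of a prescribed polynomial in $1/m$. The proof uses three lemmas.

### The chain at infinity

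Consider a table with two incomplete variables and at least $d$ rows of type O. Put

$$\phi=(1/\sigma_x,\ \Gamma_x/\sigma_x,\ 1/\sigma_w,\ \Gamma_w/\sigma_w,\ \rho),\qquad \Delta_x=\log\frac{\sigma_x'}{\sigma_x},\quad \Delta_w=\log\frac{\sigma_w'}{\sigma_w}.$$

By (2), the completed columns divided by $\sigma_x$ and $\sigma_w$ are continuous functions of $\phi$, the data and the noise. This remains true when $1/\sigma_x=0$, $1/\sigma_w=0$ or $|\rho|=1$. The rows of type O make $nm\,e^{2\Delta_x}$ and $nm\,e^{2\Delta_w}$ stochastically at least $\chi_1^2$. By (C), every iteration ends in a fixed compact set $\mathcal K$, which can be chosen common to nearby tables.

We thus obtain a Feller chain on $\mathcal K$, for which $Ee^{|\Delta_x|/2}$ and $Ee^{|\Delta_w|/2}$ are bounded. The faces $\mathcal K_x=\{1/\sigma_x=0\}$ and $\mathcal K_w=\{1/\sigma_w=0\}$ are invariant, and so are their complements. Write $\pi(\Delta)$ for the mean increment under an invariant law $\pi$.

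**Lemma 1.** *Fix $m$, and suppose that $\pi(\Delta_x)<0$ for every invariant law on $\mathcal K_x$.*

*(a) If $\pi(\Delta_w)<0$ for every invariant law on $\mathcal K_w\setminus\mathcal K_x$, the chain $\theta_t$ is geometrically ergodic.*

*(b) If $\pi(\Delta_w)>0$ for every such law, then $\liminf_t t^{-1}\log\sigma_w(t)>0$ almost surely from every starting value.*

*Either conclusion also holds for nearby tables.*

**Proof.** Below, take the upper sign in case (a) and the lower sign in case (b). The invariant laws on $\mathcal K_x$ form a compact set, so for large $K$ they all satisfy $\pi(K\Delta_x\pm\Delta_w)<0$. Off $\mathcal K_x$, the increment $\Delta_x$ is an integrable difference of a stationary sequence and has mean zero. The inequality therefore holds for all invariant laws on $\mathcal K_x\cup\mathcal K_w$.

It follows that, for some $T$, the expected sum of $T$ successive increments $K\Delta_x\pm\Delta_w$ is below $-1$ everywhere on $\mathcal K_x\cup\mathcal K_w$. Otherwise a limit of averaged occupation laws would violate the inequality. By continuity, the same bound holds near these faces and for nearby tables. By the exponential moments, for small $\alpha>0$ the function $V=(\sigma_x^K\sigma_w^{\pm1})^\alpha$ satisfies

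$$E_\theta V(\theta_T)\le\varrho V(\theta),\qquad\varrho<1,$$

at fitted values outside a bounded set $\mathcal C$. In case (a), apply (E2).

In case (b), $V\ge v_0>0$ on $\mathcal C$. From $\mathcal C$, the $T$-step chain enters $\{V\le v_0/2\}$ with probability bounded below. By the supermartingale inequality, it then avoids $\mathcal C$ forever with probability at least $1/2$. So it visits $\mathcal C$ finitely often. Outside $\mathcal C$, the sequence $\varrho^{-k}V(\theta_{kT})$ is a supermartingale. Hence $V$ tends to zero exponentially, and since $\sigma_x\ge c$, $\sigma_w$ grows exponentially. The increments at intermediate times are $o(t)$ by the Borel–Cantelli lemma. $\Box$

### An auxiliary recursion

Let $l$ be odd and $0<F<1$. Let $G_i(t)\sim N(0,1/2)$ and $N(t)\sim N(0,F)$ be independent. Consider the stationary solution, as a formal power series in $\lambda_1,\dots,\lambda_l$, of

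$$\begin{aligned}
\xi_i(t)&=G_i(t)-r(t-1)\{\lambda_{i-1}\xi_{i-1}(t-1)+\lambda_i\xi_{i+1}(t-1)\},\quad 1\le i\le l,\\
r(t)&=Fr(t-1)+N(t)-2\sum_{i=1}^l\lambda_i\xi_i(t)\xi_{i+1}(t),
\end{aligned} \tag{4}$$

where $\lambda_0=0$ and $\xi_{l+1}\equiv-1$. Let $R_l(F)$ be the coefficient of $\lambda_1\cdots\lambda_l$ in $E[r(0)\{\xi_1(0)-\xi_1(-1)\}]$. For example, $R_1(F)=1/(1+F)$.

**Lemma 2.** *$R_l$ is a rational function that is not identically zero.*

**Proof.** Let $u(t)=\sum_{k\ge0}F^kN(t-k)$. Its autocovariance at lag $k$ is $v_FF^{|k|}$, where $v_F=F/(1-F^2)$. Expand by repeated substitution. A factor $r(t)$ becomes $u(t)$ or a term $-2F^k\lambda_i\xi_i(t-k)\xi_{i+1}(t-k)$. A factor $\xi_i(t)$ becomes one of its three terms in (4). Each $\lambda_i$ is to be used once.

The substitution using $\lambda_i$ creates or removes one factor $\xi_i$ and one factor $\xi_{i+1}$, at times at most one apart. Counting the initial factor $\xi_1$, each index $i\le l$ is thus involved exactly twice. Either one factor $\xi_i(t)$ is created and then removed, or two are created and end as $G_i(t)G_i(t')$. In the second case the expectation vanishes unless $t=t'$. By induction on $i$, all times in a contributing term lie in $[-l-1,0]$.

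There are therefore finitely many contributing terms. By the formula for Gaussian moments, $R_l$ is a polynomial in $F$ and $v_F$.

A term with $j$ substitutions of the form $r\to\xi\xi$ contains $l+1-2j$ factors $u$. If $j=0$, the substitutions must run through $\xi_1\to\xi_2\to\dots\to\xi_{l+1}$. The top power $v_F^{(l+1)/2}$ thus comes only from

$$E[u(0)\{u(-1)\cdots u(-l)-u(-2)\cdots u(-l-1)\}].$$

Its coefficient at $F=-1$ is found by putting $u(t)=(-1)^tZ$ with $Z$ standard normal. Since $l$ is odd, it equals $\pm2EZ^{l+1}\neq0$. Hence $R_l$ has a pole at $-1$. $\Box$

### The table

Put $L=4|J|+1$ and

$$Q(u)=-\prod_{k\in J}\{(1-ku)^2-u^2/4\}.$$

Then $Q(1/m)>0$ for $m\in J$, and $Q(1/m)\le-c$ for all other $m$. By Lemma 2 we can fix a rational $F\in(0,1/500)$ and real numbers $t_l$ such that

$$-\sum_{l\le L,\ l\text{ odd}}t_lR_l(F)\,u^{(l-1)/2}=Q(u). \tag{5}$$

From now on constants may depend on $J$ and $F$, but not on $n$ or $m$. Limits are taken as $n\to\infty$ with $Fn$ an integer, uniformly in $m$. Put

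$$\delta=n^{-1/2},\quad\epsilon=\delta^{L+2},\quad\tau=\epsilon^{2L+2}\delta^{L+1},\quad\zeta=\tau n^{-3},\quad h^2=(1-F)n/2,\quad\Lambda=\log^2n.$$

We first form an array with columns $z_0,\dots,z_L,v,x,w$. Observed entries that are not mentioned are zero. Every anchor row and every link row is included together with its negative.

*Anchor rows.* There is a row with $z_0=1$, of type X. For each $l\ge1$ there is a row with $z_l=1$, of type C. There are three more rows of type C, with $v=h$, $x=h$ and $w=h$ respectively.

*Link rows.* A link joins two columns and has parameters $(p,q)$. It supplies one row with entries $(p,q)$ in those columns and one with entries $(p,-q)$.

| Columns joined | Types of the two rows | $p$ | $q$ |
|---|---|---|---|
| $z_0,\ z_1$ | O, X | $\epsilon$ | $\epsilon$ |
| $z_l,\ z_{l+1}$ for odd $l<L$ | W, C | $\epsilon$ | $\epsilon$ |
| $z_l,\ z_{l+1}$ for even $l$, $2\le l<L$ | X, C | $\epsilon$ | $\epsilon$ |
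| $z_l,\ v$ for odd $l\le L$ | W, C | $\epsilon$ | $t_l\epsilon(\epsilon^2\delta)^{L-l}$ |

*Blank rows.* There are $Fn$ zero rows of type O. All remaining rows, at least $n/2$ of them, are zero rows of type C.

The table has the columns $z_0+\zeta v,\ z_1,\dots,z_L,\ x,\ w$. The complete anchors ensure (C). The covariates and the constant are mutually orthogonal. Note that $z_0=0$ wherever $w$ is observed, and $v=0$ wherever $w$ is missing. Write $\nu=(\nu_x,\nu_w)^T$ for the intercepts and $\gamma_l=(a_l,c_l)^T$ for the coefficients of the $l$-th covariate.

The noise enters an iteration through a vector $\omega$ made of finitely many independent blocks. Each incomplete anchor or link row has a block consisting of the averages of $G$ and $GG^T-I$ over its $m$ completions. The blank rows of type O share one block $(\eta,N)$, defined by

$$(nm)^{-1}\sum G=\delta\eta,\qquad (nm)^{-1}\sum GG^T=FI+\delta N.$$

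Let $|\omega|$ be the largest norm of a block. Then, using Bernstein's inequality for the last bound,

$$E\omega=0,\qquad E|\omega|^2\le C/m,\qquad P(|\omega|>\Lambda)\le Ce^{-c\Lambda m}. \tag{6}$$

### The local growth rate

On $\mathcal K_w\setminus\mathcal K_x$, the chain is the algorithm run with all observed values of $w$ set to zero, with the parameters of $w$ taken up to scale. Put $s=-\zeta c_0$. When $s\ne0$, replace $w$ by $\{w-c_0(z_0+\zeta v)\}/s$. The algorithm commutes with this change, which turns the observed values of $w$ into those of $v$ and turns $c_0$ into $0$.

Let $\vartheta=(\nu,\Omega,a_0,\dots,a_L,c_1,\dots,c_L)$ denote the remaining parameters in this frame, and generate the imputations in the same frame. One iteration produces a new coefficient $c_0'$, and

$$s'/s=1-\zeta c_0'.$$

Rescaling $w$ by this factor gives a recursion $\vartheta'=\Phi(\vartheta,\omega)$.

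The map $\Phi$ makes sense at $\zeta=0$. Let $Y_i$ be the completed $(x,w)$ in row $i$, let a bar denote the average over completions, and let $i$ run over the link rows and the anchors of $z_0,\dots,z_L$. Put $n_l=\sum_iz_{il}^2$. At $\zeta=0$,

$$\begin{aligned}
\gamma_l'&=n_l^{-1}\sum_iz_{il}\bar Y_i,\qquad\qquad \nu'=F\nu+\delta B\eta+\delta^2\sum_i\bar Y_i,\\
\Omega'&=(1-F)I+F(\Omega+\nu\nu^T)+\delta(BNB^T+B\eta\nu^T+\nu\eta^TB^T)-\nu'\nu'^T\\
&\qquad+\delta^2\Big\{\sum_i\overline{Y_iY_i^T}-\sum_ln_l\gamma_l'\gamma_l'^T\Big\}.
\end{aligned} \tag{7}$$

In (7), regard $\delta$ and the vector $e$ of all link parameters as free complex variables. At $e=0$, $\delta=0$, the point $\vartheta^*=(0,I,0)$ is fixed and the derivative there has norm $F$. The noise enters $\vartheta'$ only when multiplied by $\delta$ or by a link parameter.

Consequently there is a fixed complex ball $\mathcal B$ about $\vartheta^*$ with the following property. If $|\omega|\le\Lambda$ and $|e|,|\delta|\le c/\Lambda$, then $\Phi$ is analytic, maps $\mathcal B$ into itself with Lipschitz constant $1/2$, and has bounded first and second derivatives in $(\vartheta,\omega)$. The same holds at the actual $e$ and $\delta$ for complex $|\zeta|\le n^{-2}$, since such a $\zeta$ changes $\Phi$ by $O(1/n)$.

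Truncate the noise by setting to zero any block of norm above $\Lambda$. The recursion then has a unique stationary solution in $\mathcal B$, which is analytic in the parameters on both domains. For this solution define

$$H=E[\zeta^{-1}\log(1-\zeta c_0')],$$

interpreted as $-Ec_0'$ at $\zeta=0$. Let $H_0$ be the same quantity for $\omega\equiv0$. It does not depend on $m$.

**Lemma 3.** *For the table above, $H_0\le0$, $H_0=o(\tau)$, and*

$$H=H_0+\frac{\tau}{m}\{Q(1/m)+o(1)\}.$$

**Proof.** *Step 1: reduction to $\zeta=0$.* Let $D$ be the difference between the stationary solution and the noiseless fixed point. Since $|D'|\le|D|/2+C|\omega|$, (6) gives $E|D|^2\le C/m$. Expanding $\Phi$ to first order and taking expectations then gives $|ED|\le C/m$. The function averaged in $H$ has first and second derivatives of size $O(\Lambda)$. So on both domains

$$|H-H_0|\le C\Lambda/m. \tag{8}$$

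The noiseless recursion commutes with $x\to-x$, so its fixed point has $\beta=0$. At $\zeta=0$ this gives $c_0'=0$ and $H_0=0$.

At the actual $\zeta$, return to the frame in which the observed $w$ vanish. When $\beta=0$, the noiseless update of the coefficients of $w$ is multiplication by $(Z^TZ)^{-1}Z_*^TZ_*$. Here $Z$ is the design matrix and $Z_*$ consists of its rows with $w$ missing. At the fixed point, $s'/s$ is an eigenvalue of this matrix and so is at most $1$. Thus $H_0\le0$.

Cauchy's estimate on the disc of radius $n^{-2}$, together with (8), now gives

$$H_0=O(\tau/n),\qquad H-H_0=H|_{\zeta=0}+O(\tau\Lambda/(nm)).$$

For the rest of the proof $\zeta=0$, and we study the Taylor series of $H$ in $(e,\delta)$.

*Step 2: the monomials that can occur.* Changing the signs of both parameters of one link only permutes rows. So in each monomial these two parameters have exponents of equal parity. Call the link odd if both exponents are odd.

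Changing the sign of a column $z_l$ preserves $H$ if $l\ge1$ and reverses it if $l=0$. In the graph of odd links, therefore, $z_0$ has odd degree and $z_1,\dots,z_L$ have even degree. This graph must contain a path $z_0,z_1,\dots,z_l,v$ with $l$ odd. Let $P_l$ be the product of all the parameters on this path. Every monomial is divisible by some $P_l$.

*Step 3: the coefficient of $P_l$.* Set the links off the path to zero, and compute modulo the squares of the link parameters. Number the links on the path $0,\dots,l$, with parameters $(p_i,q_i)$. Put $\kappa_i=q_ip_{i+1}$ for $i<l$ and $\kappa_l=q_l$, so that $P_l=p_0\kappa_0\cdots\kappa_l$.

For $1\le i\le l$, let $\xi_i$ be half the difference between the average imputed values in the incomplete row of link $i$ and in its negative. It is an $x$-value for odd $i$ and a $w$-value for even $i$. Put $\xi_{l+1}=-1$. Let $G_i$ be the corresponding half difference of averaged noises, and define $G_0$ likewise from the $x$-noise in the rows of type O of link $0$. Before truncation, each $G_i$ is $N(0,1/(2m))$.

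By (7), for $2\le i\le l$ the two components of $\gamma_i$ are $p_i\xi_i$ and $q_{i-1}\xi_{i-1}$. Also $q_0a_1=\kappa_0\xi_1$. From (2) and (7),

$$E(c_0'\mid\vartheta)=\beta(p_0q_0a_1-a_0),\qquad a_0'=p_0(q_0a_1+\sigma_xG_0').$$

Hence

$$H=-p_0E\big[\kappa_0\beta(0)\{\xi_1(0)-\xi_1(-1)\}-\beta(0)\sigma_x(-1)G_0(0)\big]. \tag{9}$$

Inside the expectation we may put $p_0=0$. Let $\beta_i$ and $s_i$ be the slope and residual standard deviation used for imputation in link $i$. Then

$$\xi_i'=s_iG_i'-\beta_i(\kappa_{i-1}\xi_{i-1}+\kappa_i\xi_{i+1}). \tag{10}$$

For $i=1$, the term in $\kappa_0$ is replaced by a different multiple of $\kappa_0$. The conditional means in link $0$ involve the link parameters explicitly only through $\kappa_0$. Apart from the conditional means in (10), the variables $\kappa_1,\dots,\kappa_l$ enter the braces in (7) only through the off-diagonal term

$$-2\sum_{i=1}^l\kappa_i\xi_i'\xi_{i+1}'.$$

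Here the terms with $i<l$ come from $\gamma_{i+1}'\gamma_{i+1}'^T$. The last comes from the product of the imputed $x$ and the observed $w=\pm q_l$.

Write $\Omega=I+\delta\Xi$, $r=\Xi_{xw}$ and $\lambda_i=\delta\kappa_i$ for $i\ge1$. Each slope equals $\delta\{r+O(\delta)\}$. Iterating (7) and (10) from $\vartheta^*$ shows that $\xi_i$, $\Xi$ and $\nu/\delta$ are power series in $\delta,\kappa_0,\lambda_1,\dots,\lambda_l$. At $\delta=\kappa_0=0$, the variables $\xi_i$ and $r$ satisfy (4), driven by $G_i$ and $N_{xw}$.

Consider the second term of (9). Erasing the most recent noise in the rows of type O of link $0$ changes $\beta(0)$ by $\delta^2$ times such a power series. What remains is independent of $G_0(0)$, which has mean zero. So this term contributes to $P_l\delta^k$ only when $k\ge l+2$.

The first term of (9) contributes only when $k\ge l+1$. For $k=l+1$, its contribution is computed from (4), as an absolutely summable combination of products of exactly $l+1$ noise variables. The moments of the truncated $\sqrt m\,G_i$ and $\sqrt m\,N_{xw}$ tend to those of the Gaussian variables in (4), uniformly in $m$. The coefficient of $P_l\delta^{l+1}$ in $H$ is therefore

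$$-m^{-(l+1)/2}\{R_l(F)+o(1)\}.$$

*Step 4: summation.* At the actual parameters, $P_l\delta^{l+1}=t_l\tau$. Every other monomial that occurs has an extra factor $\delta$ or an extra link parameter. Since $|P_l|\epsilon\le C\epsilon^{2L+3}=C\tau\delta$, it is $O(\tau\delta)$ in either case.

By (8) and Cauchy's estimates, the coefficients of degree $k$ are $O(\Lambda^{k+1}/m)$, and the terms of degree at least $k$ sum to $O(\Lambda^{k+1}\delta^k/m)$. Choose a fixed $k$ with $\delta^k\le\tau\delta$. The total error is $o(\tau/m)$, and (5) gives the result. $\Box$

**Proof of Theorem 3.** We use the table above with $n$ large.

*The likelihood.* The only nonzero observed responses are in the anchors of $x$ and $w$. These rows have zero covariates and come in opposite pairs. For fixed $\Omega$, therefore, $U$ is a constant plus a positive definite quadratic form in $\Gamma$. So $\Gamma=0$ at any stationary point. With $n_O,n_W,n_X$ the numbers of rows of each type, the EM fixed point equation becomes

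$$n\Omega=2h^2I+n_O\Omega+(1-\rho^2)\operatorname{diag}(n_W\sigma_x^2,\ n_X\sigma_w^2).$$

It forces $\rho=0$ and has a unique solution. EM sequences are relatively compact by (1), and their limit points are stationary (Wu 1983). This proves (i).

*Global bounds.* After any iteration, the squared residuals at the observed values of $x$ sum to at most $n\sigma_x^2$, and similarly for $w$. In the original frame, the blank rows and the anchors give

$$\nu_x^2\le2\sigma_x^2,\quad\nu_w^2\le2\sigma_w^2,\quad|a_l|\le\sqrt n\,\sigma_x\ (l\ge0),\quad|c_l|\le\sqrt n\,\sigma_w\ (l\ge1),\quad|s|\le2\sigma_w.$$

We bound the new residual variances by using the trial fit $0$ for $x$ and the trial fit $(c_0-\beta a_0)(z_0+\zeta v)$ for $w$. Let $\sigma$ be the standard deviation of the variable concerned. The blank rows of type O contribute at most $(6F+C\delta|\omega|)\sigma^2$ to the mean square. In the other incomplete rows, whose number is bounded, the conditional mean differs from the trial fit by $O(\sigma)$. With $g=\{6F+C\delta(1+|\omega|)\}^{1/2}$ we obtain

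$$\sigma_x'\le1+g\sigma_x,\qquad\text{and on }\mathcal K_w,\quad\sigma_w'\le|s|+g\sigma_w. \tag{11}$$

For large $n$, $Eg\le1/8$. On $\mathcal K_x$, (11) says that $\Delta_x\le\log g$, so the first hypothesis of Lemma 1 holds.

Now let $\pi$ be an invariant law on $\mathcal K_w\setminus\mathcal K_x$, and run the chain in stationarity. Call a quantity *negligible* if it is $O((nm)^{-K})$ for every $K$. Call a step *typical* if $|\omega|\le\Lambda$, and put $T=\lceil\Lambda m\rceil$. By (6), $O(T)$ successive steps are all typical except with negligible probability. In a typical step, $g\le1/8$ and $|s'-s|\le C\zeta\sqrt n\,\sigma_w$.

By (11), $E\sigma_x\le8/7$. Markov's inequality and $T$ typical steps then show that $\sigma_x\le2$ except with negligible probability. Finally, $E\Delta_w^2\le C\log^2(nm)$, so events of negligible probability contribute negligibly to $\pi(\Delta_w)$.

*Good and bad states.* Call a state *good* if $\sigma_w\le4|s|$, and *bad* otherwise. A typical step takes a good state to a good state. By stationarity, transitions in either direction have negligible probability. Since $\log(\sigma_w/|s|)$ is bounded on good states, stationarity also gives, up to a negligible error,

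$$\pi(\Delta_w)=E(\log|s'/s|;\ \text{both states good})+E(\Delta_w;\ \text{first state bad}).$$

Start from a good state with $\sigma_x\le2$ and take typical steps. After one step, all the $a_l$ and $c_l$ in $\vartheta$ are $o(1)$. From then on (7), to which $\zeta$ adds only $o(1)$, gives

$$\nu'=F\nu+o(1),\qquad\Omega'-I=F(\Omega-I)+O(|\nu|^2)+o(1).$$

So $\vartheta$ is in $\mathcal B$ after $T$ steps. After $T$ more, it is within $C2^{-T}$ of the stationary solution that defines $H$. That solution is in turn within $C2^{-T}$ of a function of the last $T$ noises alone. Hence, up to a negligible error,

$$\pi(\Delta_w)=\pi(\text{good})\,\zeta H+E(\Delta_w;\ \text{first state bad}). \tag{12}$$

*The case $m\notin J$.* By (11), a typical step from a bad state has $\Delta_w\le\log(3/8)$. By Lemma 3, $H\le-c\tau/m$. Since $\zeta\tau$ is a fixed power of $n$, (12) shows that $\pi(\Delta_w)<0$ for large $n$, simultaneously for all $m\notin J$.

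*The case $m\in J$.* Here $m$ is bounded, and Lemma 3 gives $H\ge c\tau$. By (12), it suffices to show that $\pi(\text{bad})$ is negligible.

Except with negligible probability, $\sigma_x\le2$ and $a_0,a_1=o(1)$. Typical steps preserve these conditions. The anchors of $x$ give $\sigma_x^2(1-\rho^2)\ge1-F$, so $1-\rho^2\ge c$. In such a state, the increment of $c_0$ in the original frame is Gaussian with mean $o(\sigma_w)$. Its standard deviation is at least $c\sigma_w$, because of the anchors of $z_0$. With probability bounded below, therefore, $|c_0|$ increases by at least $\sigma_w$.

Take $k=\lceil\log_8(1/\zeta)\rceil=O(\log n)$. With probability at least $n^{-C}$, the next $k$ steps are all typical and all produce such an increase. Then $|s|$ is increasing, $|s(k)|\ge\zeta\sigma_w(0)$, and (11) gives

$$\sigma_w(k)\le\tfrac87|s(k)|+8^{-k}\sigma_w(0)\le4|s(k)|.$$

The state is then good. Up to a negligible error, $n^{-C}\pi(\text{bad})$ is thus at most $k$ times the probability of a transition from bad to good. So $\pi(\text{bad})$ is negligible, and $\pi(\Delta_w)>0$.

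Lemma 1 now gives (ii) and (iii). For nearby tables, apply Theorem 2 to $m\ge m_0$ and the last statement of Lemma 1 to the finitely many remaining values of $m$. $\Box$
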